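# Proof-Relevant Epsilon-Hyperdoctrines: Representation, Completeness, and Collapse

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the proof-relevant models and the equality of proofs of intuitionistic first-order logic, one-sorted and without equality, with Hilbert's intensional epsilon-operator. Proofs are taken modulo $\beta\eta$ and two equations making the critical axiom inverse to existential introduction at the epsilon term. Every small hyperdoctrine with such witnesses for all predicates embeds fully and faithfully in a gluing of its thin reflection with a single topos, on which substitution acts trivially. Two proofs are equal exactly when they agree in an explicit family of models with finite sets of realizers. If the end sequent does not contain both $\forall$ and $\bot$, this amounts to equality of their propositional erasures and is decidable. In general it is undecidable. All parallel proofs from given hypotheses are equal exactly when the hypotheses prove some formula of one tuple of closed terms and refute it of another. This last criterion also holds if the critical axiom is only required to have some inverse.

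## 1 Introduction

Hilbert's $\varepsilon$-operator attaches to a formula $\varphi(x,y)$ a term $\varepsilon_\varphi(x)$, subject to the critical axiom
$$\exists y\,\varphi(x,y)\to\varphi(x,\varepsilon_\varphi(x)).$$
The converse implication is an instance of existential introduction. Categorical semantics expresses the two implications by an isomorphism
$$\Sigma_\pi\varphi\cong\langle\mathrm{id},e\rangle^*\varphi$$
in a fibre of a hyperdoctrine. In Pasquali's semantics the fibres are posets [11]. Molnár and Tóth [10] retain proof terms, identify all parallel proofs, and prove soundness and completeness for the resulting *thin* models. They regard thinness as a choice of equality and propose a proof-relevant semantics as future work.

We drop thinness, keep the isomorphism, and determine the semantics that results.

### 1.1 Proof-relevant $\varepsilon$-hyperdoctrines

An *$\varepsilon$-hyperdoctrine* has arbitrary bicartesian closed categories as fibres. For every predicate $\varphi$ it has a base arrow $e$ at which existential introduction
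$$\langle\mathrm{id},e\rangle^*\varphi\longrightarrow\Sigma_\pi\varphi$$
is invertible. If the two objects are only required to be isomorphic in some way, we speak of a *weak* $\varepsilon$-hyperdoctrine. The notions coincide for thin fibres. Neither assumes extensionality or substitutivity of the witnesses.

There are two evident kinds of example. A thin model can distinguish individuals, but it does not distinguish proofs. A constant model, with the same category in every fibre and identity reindexing, can distinguish proofs, but it does not distinguish individuals. The two kinds can be combined by gluing.

### 1.2 Results

Our first main result is that gluing accounts for all models. Every small $\varepsilon$-hyperdoctrine embeds fully and faithfully, with all its logical structure, in a gluing of its thin reflection with one Grothendieck topos (Theorem 3.10). In particular, reindexing is bijective on every inhabited hom-set.

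The second is a completeness theorem for equality of proofs (Theorem 4.6). Call a prime theory *indiscrete* if it does not distinguish closed terms. Such a theory, with a finite set for each predicate symbol, determines a model in which proofs denote functions between finite sets. Two proofs are equal if and only if they agree in all these models. When the end sequent omits $\forall$ or omits $\bot$, it follows that two proofs are equal if and only if they become $\beta\eta$-equal on erasing all individual terms and quantifiers (Theorem 4.7). This is decidable. For unrestricted sequents, erasure is not faithful and equality is undecidable (Theorem 5.4).

The third says exactly when proof irrelevance is forced (Theorem 5.2). All parallel proofs from $\Gamma$ are equal if and only if
$$\Gamma\vdash\psi(a)\land\neg\psi(b)$$
for some formula $\psi$ and tuples $a,b$ of closed terms. This holds for the weak equations as well. Thus, over any theory proving $0=0$ and $0\ne1$, invertibility of the critical axiom already implies thinness.

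The closest precedent for this collapse is Joyal's observation that a bicartesian closed category in which every object is isomorphic to its double negation is a preorder (cf. [9]). Our argument uses no classical principle, and the $\varepsilon$-calculus does not prove excluded middle [3, 10]. The completeness theorem continues the work of Friedman [8], Statman [15], Dougherty and Subrahmanyam [7], and Scherer [13] on propositional proofs. Erasure of formulae is the *shadow* used by Baaz and Zach [2] to study provability. Besides standard facts, our proofs use Scherer's theorem and an embedding theorem of Cockett and Lack [5]. Both are stated below.

## 2 Syntax and calculus

**Definition 2.1 (The language).** Fix a one-sorted first-order signature without equality. Base types $I,A$ are finite products of the sort, so variables and terms may be tuples. Formulae are built from atoms by $\top,\bot,\land,\lor,\to,\forall,\exists$, and $\neg\varphi$ abbreviates $\varphi\to\bot$.

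For each formula $\varphi(x,y)$ in the context $x:I,\ y:A$, adjoin a function symbol $\varepsilon_\varphi:I\to A$, and iterate this construction $\omega$ times. Substitution acts on the argument of $\varepsilon_\varphi$ and leaves its label $\varphi$ unchanged. Labels do not count as subformulae. (Cf. [10, Sec. 2.1].)

**Definition 2.2 (Proofs and their equality).** Proofs are the terms of intuitionistic natural deduction, with the additional constants
$$\mathsf{crit}_{\varphi,t}:\ \exists y\,\varphi(t,y)\to\varphi(t,\varepsilon_\varphi(t)).$$
We write $\mathsf{exI}(a,p)$ for existential introduction with witness $a$. Two proofs of the same sequent are *parallel*.

The relation $\equiv$ is the least congruence on parallel proofs, closed under substitution, that contains the $\beta\eta$-equations and
$$\mathsf{crit}_{\varphi,t}\,\mathsf{exI}(\varepsilon_\varphi(t),p)\equiv p,\tag{$\varepsilon\beta$}$$
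$$\mathsf{exI}(\varepsilon_\varphi(t),\mathsf{crit}_{\varphi,t}\,q)\equiv q.\tag{$\varepsilon\eta$}$$
The $\beta\eta$-equations are those expressing the universal properties of all connectives and quantifiers, including $\lor,\bot,\exists$. (Cf. [14].)

The *weak calculus* replaces $(\varepsilon\beta)$ and $(\varepsilon\eta)$ by new constants, with equations making them inverse to the constants $\mathsf{crit}_{\varphi,t}$. It proves the same sequents.

**Remark 2.3 (Comparison with the thin calculus).** The rules $\mathsf{epsI}$ and $\mathsf{epsE}$ of [10] are derivable here, and its $\varepsilon$-conversions become explicit coercions. The isomorphism in the term model of [10] is existential introduction at $\varepsilon_\varphi$. Our two equations say that this arrow remains invertible. Imposing only $\beta\eta$-equations on $\mathsf{epsI}$ and $\mathsf{epsE}$ gives the selected instance the universal property of $\exists$, which corresponds to the weak calculus.

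The syntax of [10] has several $\varepsilon$-symbols for one formula, and further constants without axioms. Neither feature affects the arguments below.

## 3 Hyperdoctrinal semantics

### 3.1 The model classes

**Definition 3.1 (Hyperdoctrine).** A hyperdoctrine is an indexed category $P$ over a category with finite products, such that:

1. the fibres are bicartesian closed, and reindexing preserves this structure;
2. for each projection $\pi:I\times A\to I$ there are adjoints $\Sigma_\pi\dashv\pi^*\dashv\Pi_\pi$, and the canonical Beck–Chevalley maps are invertible.

We write reindexing as strictly functorial. The notation $\varphi\vdash\psi$ means that there is an arrow $\varphi\to\psi$. The *thin reflection* of $P$ replaces each fibre by its Heyting algebra of equivalence classes $[\varphi]$. (Cf. [14].)

For $\varphi\in P(I\times A)$ and $a:I\to A$, put $\varphi[a]:=\langle\mathrm{id},a\rangle^*\varphi$, and likewise for arrows. The unit $\eta_\varphi:\varphi\to\pi^*\Sigma_\pi\varphi$ gives the introduction arrow
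$$\kappa^a_\varphi:=\eta_\varphi[a]:\varphi[a]\longrightarrow\Sigma_\pi\varphi,$$
which is natural in $\varphi$.

**Definition 3.2 ($\varepsilon$-hyperdoctrine).** A hyperdoctrine is an *$\varepsilon$-hyperdoctrine* if each $\varphi\in P(I\times A)$ has a *witness* $e:I\to A$ for which $\kappa^e_\varphi$ is invertible. It is a *weak $\varepsilon$-hyperdoctrine* if each $\varphi$ has an $e$ with $\varphi[e]\cong\Sigma_\pi\varphi$.

In either case every base object has a point $1\to A$, namely a witness for $\top$.

**Remark 3.3 (The term model).** Formulae and proofs modulo $\equiv$ form a hyperdoctrine over the category of base types and terms, by the usual construction [14]. The equations $(\varepsilon\beta)$ and $(\varepsilon\eta)$ make it an $\varepsilon$-hyperdoctrine. The weak calculus similarly gives a weak one.

A model that has witnesses only for interpreted formulae, as in [10], falls under Definition 3.2 after restriction to the syntactic base and to the full subcategories of interpreted formulae.

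**Lemma 3.4 (Weakening is fully faithful).** *In a weak $\varepsilon$-hyperdoctrine every $\pi^*$ is full and faithful. Hence $h[a]=h[b]$ for every $h:\pi^*K\to\pi^*L$ and all $a,b:I\to A$.*

*Proof.* The object $\Sigma_\pi\top\cong\top[e]$ is terminal. Since $\pi^*$ preserves exponentials, the Frobenius map $\Sigma_\pi(\pi^*K\times\top)\to K\times\Sigma_\pi\top$ is invertible. Its first component is the counit $\Sigma_\pi\pi^*K\to K$, which is therefore invertible. Thus $\pi^*$ is full and faithful. If $h=\pi^*k$, then $h[a]=k=h[b]$. ∎

### 3.2 Glued models

Let $T$ be an $\varepsilon$-hyperdoctrine whose fibres are Heyting algebras, and let $\mathcal E$ be a topos. An *indiscrete valuation* is a homomorphism of bounded lattices
$$g:T(1)\longrightarrow\operatorname{Sub}_{\mathcal E}(1)$$
such that $g(a^*u)=g(b^*u)$ for all $u\in T(I)$ and all points $a,b:1\to I$. We write $g(u)$ for this common value. Then $g(f^*u)=g(u)$ for every base arrow $f$.

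**Proposition 3.5 (Gluing).** *Let $\operatorname{Gl}(T,g)(I)$ have as objects the pairs $(u,U)$, where $u\in T(I)$ and $U\in\mathcal E$ admits an arrow to $g(u)$. Put*
$$\operatorname{Hom}\bigl((u,U),(v,V)\bigr):=\begin{cases}\mathcal E(U,V),&u\le v,\\ \varnothing,&\text{otherwise},\end{cases}\qquad f^*(u,U):=(f^*u,U).$$
*Then $\operatorname{Gl}(T,g)$ is an $\varepsilon$-hyperdoctrine.*

This is a variant of Artin gluing and of realizability with truth.

*Proof.* Finite products and coproducts are computed componentwise. The remaining operations are
$$(v,V)^{(u,U)}=\bigl(u\Rightarrow v,\ V^U\times g(u\Rightarrow v)\bigr),$$
$$\Sigma_\pi(u,U)=(\exists_\pi u,\ U),\qquad \Pi_\pi(u,U)=\bigl(\forall_\pi u,\ U\times g(\forall_\pi u)\bigr).$$
The second is well defined because $g(\exists_\pi u)=g(u[e])=g(u)$ for a witness $e$ of $u$.

If $(z,Z)$ is an object and $z\le u'$, there is exactly one arrow $Z\to g(u')$. The additional factors therefore impose no condition on arrows into these objects, and the adjunctions follow from those of $T$ and $\mathcal E$. All operations commute with reindexing. Finally, if $e$ is a witness of $u$, then $\kappa^e_{(u,U)}$ is the identity. ∎

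### 3.3 Transport between instances

A category with finite coproducts is *extensive* if the coproduct functors $\mathcal D/K\times\mathcal D/L\to\mathcal D/(K+L)$ are equivalences.

**Theorem 3.6 (Cockett–Lack [5]).** *Every distributive category has a full and faithful functor, preserving finite products and coproducts, into the product of an extensive category with finite products and a distributive preorder.*

Apply this to a small bicartesian closed category $\mathcal C$, and let $J:\mathcal C\to\mathcal D$ be the first component. It preserves finite products and coproducts, and
$$J:\mathcal C(K,L)\to\mathcal D(JK,JL)\quad\text{is bijective whenever }K\vdash L.\tag{J}$$
The summands of the objects $JK$ are closed under finite products, finite coproducts and summands. Restricting to them, we may assume that $\mathcal D$ is small and that each of its objects is a summand of some $JK$. The functor $J$ need not preserve exponentials.

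Call an arrow $f:K\to L$ of $\mathcal C$ *almost invertible* if $Jf$ is invertible.

**Lemma 3.7 (Almost invertible arrows).** *If a finite coproduct of arrows is invertible, each of them is almost invertible. An arrow $f$ is almost invertible if and only if $f+\mathrm{id}_\top$ is invertible. In particular, reindexing preserves almost invertibility.*

*Proof.* In an extensive category, each summand of a coproduct of arrows is a pullback of that coproduct. This gives the first assertion and one half of the second. Conversely, if $Jf$ is invertible, so is $J(f+\mathrm{id}_\top)$. The objects $K+\top$ and $L+\top$ have arrows to each other, so (J) lifts the inverse to $\mathcal C$. ∎

The next proposition is the central step. It extends the defining property of a witness, up to a summand $\top$, to every term.

**Proposition 3.8 (Transport).** *In a small $\varepsilon$-hyperdoctrine, $\kappa^b_\varphi$ is almost invertible for all $\varphi\in P(I\times A)$ and all $b:I\to A$. So is the unit $\eta_\varphi$.*

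*Proof.* Put $K:=\varphi[b]$ and $\bar K:=\pi^*K$. Let $\Theta$ be the finite set of objects
$$\top,\quad\alpha,\quad\beta^\alpha,\quad\beta^\alpha\times\alpha,\quad\gamma^\beta\times\beta^\alpha\qquad(\alpha,\beta,\gamma\in\{\varphi,\bar K\}).$$
Choose a witness $e$ for their coproduct. Reindexing and $\Sigma_\pi$ preserve coproducts, so $\coprod_{\theta\in\Theta}\kappa^e_\theta$ is invertible. By Lemma 3.7, each $\kappa^e_\theta$ is almost invertible.

Let $J$ be the functor belonging to $P(I)$. The functors $F:=J(-[b])$ and $G:=J(-[e])$ preserve finite products. The arrows
$$t_\theta:=(J\kappa^e_\theta)^{-1}\circ J\kappa^b_\theta:F\theta\longrightarrow G\theta\qquad(\theta\in\Theta)$$
are natural for all arrows between members of $\Theta$. Naturality for projections shows that $t$ acts componentwise on the displayed products.

Let $\alpha,\beta\in\{\varphi,\bar K\}$ and $h:\alpha[b]\to\beta[b]$. Reindexing preserves exponentials, so $h$ has a name $\top\to(\beta^\alpha)[b]$. Write $\ulcorner h\urcorner:1\to F(\beta^\alpha)$ for its image under $J$, and define
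$$h^\dagger:=G(\mathrm{ev})\circ\langle t_{\beta^\alpha}\circ\ulcorner h\urcorner\circ{!},\ \mathrm{id}\rangle:G\alpha\longrightarrow G\beta.$$
Apply naturality of $t$ to evaluation $\beta^\alpha\times\alpha\to\beta$, to the name of the identity $\top\to\alpha^\alpha$, and to composition $\gamma^\beta\times\beta^\alpha\to\gamma^\alpha$. This gives, respectively,
$$h^\dagger\circ t_\alpha=t_\beta\circ Jh,\qquad(\mathrm{id}_{\alpha[b]})^\dagger=\mathrm{id}_{G\alpha},\qquad(k\circ h)^\dagger=k^\dagger\circ h^\dagger.$$
Hence $h^\dagger$ is invertible whenever $h$ is.

The counit $c:\Sigma_\pi\bar K\to K$ satisfies $c\circ\kappa^a_{\bar K}=\mathrm{id}_K$ for every $a$. Composing the equation $J\kappa^e_{\bar K}\circ t_{\bar K}=J\kappa^b_{\bar K}$ with $Jc$ gives $t_{\bar K}=\mathrm{id}$.

Now take $\alpha=\bar K$, $\beta=\varphi$, and for $h:\bar K[b]\to\varphi[b]$ the identity of $K$. The first equation above becomes $h^\dagger=t_\varphi$. Thus $t_\varphi$ is invertible, and so is $J\kappa^b_\varphi=J\kappa^e_\varphi\circ t_\varphi$.

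For the unit, let $\varphi'\in P((I\times A)\times A)$ be the reindexing of $\varphi$ along $\pi\times\mathrm{id}_A$. Then $\varphi'[\pi_2]=\varphi$. The unit $\eta_\varphi$ is $\kappa^{\pi_2}_{\varphi'}$ followed by the Beck–Chevalley isomorphism, so the first part applies. ∎

### 3.4 The representation theorem

Fix a small $\varepsilon$-hyperdoctrine $P$. Write $\Sigma_I\dashv\Delta_I$ for the adjunction along $I\to1$. Let $J:P(1)\to\mathcal D$ be as above, and put
$$E_I:=J\circ\Sigma_I:P(I)\longrightarrow\mathcal D.$$

**Proposition 3.9 (Rigidity of substitution).** *The functors $E_I$ preserve finite products and coproducts, commute with reindexing up to coherent isomorphism, and are bijective on inhabited hom-sets. Consequently every reindexing functor of $P$ is bijective on inhabited hom-sets.*

*Proof.* For a point $a:1\to I$, Proposition 3.8 gives a natural isomorphism $J\kappa^a:Ja^*\cong E_I$. Hence $E_I$ preserves finite products and coproducts.

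For $f:I'\to I$, consider the canonical map $\Sigma_{I'}f^*\to\Sigma_I$. Its composite with $\kappa^a$, for a point $a$ of $I'$, is $\kappa^{f\circ a}$. It is therefore almost invertible, and $E_{I'}f^*\cong E_I$. These isomorphisms are coherent because the canonical maps respect identities and composition.

Suppose $\varphi\vdash\psi$ in $P(I)$, and let $J'$ be the functor of Theorem 3.6 for $P(I)$. For $h:\varphi\to\psi$, naturality of the unit and Proposition 3.8 give
$$J'\Delta_I\Sigma_Ih=J'\eta_\psi\circ J'h\circ(J'\eta_\varphi)^{-1}.$$
By (J), the functor $J'\Delta_I\Sigma_I$ is thus bijective on $\operatorname{Hom}(\varphi,\psi)$. The functors $J'$ and $\Delta_I$ are bijective on the intermediate hom-sets, by (J) and Lemma 3.4. Hence $\Sigma_I$ is bijective on $\operatorname{Hom}(\varphi,\psi)$, and by (J) so is $E_I$. The last assertion follows from $E_{I'}f^*\cong E_I$. ∎

**Theorem 3.10 (Representation).** *Let $P$ be a small $\varepsilon$-hyperdoctrine with thin reflection $T$. There are a Grothendieck topos $\mathcal E$, an indiscrete valuation $g$ of $T$ in $\mathcal E$, and full and faithful functors*
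$$\iota_I:P(I)\longrightarrow\operatorname{Gl}(T,g)(I)$$
*that preserve reindexing, the bicartesian closed structure, and both quantifiers up to canonical isomorphism.*

*Conversely, every hyperdoctrine with such an embedding into a glued model over the same base is an $\varepsilon$-hyperdoctrine.*

*Proof.* Let $\mathcal E$ be the topos of sheaves on $\mathcal D$ for the topology generated by finite coproduct decompositions. The Yoneda embedding $\mathcal D\to\mathcal E$ is full and faithful and preserves finite products and coproducts. We treat it as an inclusion.

For $K\in P(1)$, let $g([K])$ be the support of $JK$, that is, the image of $JK\to1$. Supports take finite products to meets and finite coproducts to joins. Since $Ja^*\varphi\cong E_I\varphi$ for every point $a$, the map $g$ is an indiscrete valuation. Define
$$\iota_I(\varphi):=([\varphi],E_I\varphi).$$
By Proposition 3.9, these functors are full and faithful and preserve reindexing, finite products and finite coproducts. They preserve $\Sigma_\pi$ because $\Sigma_I\Sigma_\pi\cong\Sigma_{I\times A}$.

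It remains to treat exponentials and $\Pi_\pi$. Let $\chi\in P(I)$ be $\psi^\varphi$ or $\Pi_\pi\varphi$. Let $([\chi],W)$ be the result of the same operation in the glued model, and let $m:E_I\chi\to W$ be the comparison arrow.

Full faithfulness and the two universal properties show that composition with $m$ is bijective on arrows out of any $\iota_I\gamma$. If $\gamma\vdash\chi$, this says that
$$m\circ-:\mathcal E(Z,E_I\chi)\longrightarrow\mathcal E(Z,W)\tag{$*$}$$
is bijective for $Z=E_I\gamma$. Taking $\gamma=\Delta_IK\times\chi$, we see that it is bijective for $Z=JK\times E_I\chi$.

Let $D\in\mathcal D$ admit an arrow to $E_I\chi$, and write $JK\cong D+D'$. The bijection $(*)$ for $JK\times E_I\chi$ is the product of the maps $(*)$ for $D\times E_I\chi$ and $D'\times E_I\chi$. Both have nonempty domain, since each contains a projection. Both are therefore bijective. As $D$ is a retract of $D\times E_I\chi$, the map $(*)$ is bijective for $Z=D$.

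Both $E_I\chi$ and $W$ lie over the support $s$ of $E_I\chi$. Every object $Z$ over $s$ is covered by $Z\times E_I\chi$, hence by objects $D$ of the kind just considered. These objects thus generate the topos $\mathcal E/s$, and $m$ is invertible.

The converse holds because a full and faithful functor reflects invertibility of $\kappa^e_\varphi$. ∎

**Corollary 3.11 (Extensive fibres).** *If the fibres of a small $\varepsilon$-hyperdoctrine are extensive, for example toposes, then all its reindexing functors are equivalences.*

*Proof.* In an extensive fibre, invertibility of $f+\mathrm{id}_\top$ implies that of $f$. By Proposition 3.8 and Lemma 3.4, each $\Delta_I$ is an equivalence. Now use $f^*\Delta_I=\Delta_{I'}$. ∎

## 4 Soundness and completeness

From now on, $T$ is the thin reflection of the term model.

### 4.1 Models with finite sets of realizers

**Definition 4.1 (Indiscrete theory).** Let $H$ be the quotient of the Lindenbaum algebra $T(1)$ by the filter generated by all sentences
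$$\psi(a)\to\psi(b),$$
where $a,b$ are closed terms of the same base type. An *indiscrete theory* is a proper prime filter $w$ of $H$.

All closed instances of a formula $\varphi$ have the same class $\|\varphi\|\in H$. We write $\varphi\in w$ for $\|\varphi\|\in w$. The map $\|-\|$ is invariant under substitution, is monotone for provability, and commutes with the propositional connectives. Moreover,
$$\|\exists y\,\varphi\|=\|\varphi\|,\qquad\|\forall y\,\varphi\|\le\|\varphi\|.$$

Every indiscrete valuation $g$ of $T$ factors through $H$, since
$$g(\psi(a)\to\psi(b))=g(\psi(a)\to\psi(a))=1.$$
Indiscrete valuations in $\mathsf{Set}$ are exactly the characteristic functions of indiscrete theories.

Given $g$ and an object $X_R\in\mathcal E$ for each predicate symbol, interpret $R(x)$ in $\operatorname{Gl}(T,g)$ by
$$\bigl([R(x)],\ X_R\times g\|R(x)\|\bigr).$$
Interpret base terms by themselves and $\mathsf{crit}$ by identities. By Proposition 3.5, this interpretation respects $\equiv$.

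**Definition 4.2 (Finite realizability model).** A *finite realizability model* is the preceding interpretation for $\mathcal E=\mathsf{Set}$, an indiscrete theory $w$, and finite sets $X_R$.

Explicitly, $[\![\varphi]\!]=\varnothing$ if $\varphi\notin w$. For formulae in $w$,
$$[\![R(t)]\!]=X_R,\qquad[\![\top]\!]=1,\qquad[\![\exists y\,\varphi]\!]=[\![\forall y\,\varphi]\!]=[\![\varphi]\!],$$
and $\land,\lor,\to$ are product, disjoint union and function set. A proof of $\Gamma\vdash\varphi$ denotes a function $[\![\Gamma]\!]\to[\![\varphi]\!]$.

We next describe these interpretations uniformly by terms of the simply typed $\lambda$-calculus with $1,0,\times,+,\to$. Use a *data atom* $X_R$ for each predicate symbol and a *propositional atom* $O_h$ for each $h\in H$. Translate $\top,\bot,\land,\lor$ by $1,0,\times,+$, and put
$$R(t)^\sharp:=X_R\times O_{\|R(t)\|},\qquad(\varphi\to\psi)^\sharp:=(\varphi^\sharp\to\psi^\sharp)\times O_{\|\varphi\to\psi\|},$$
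$$(\exists y\,\varphi)^\sharp:=\varphi^\sharp,\qquad(\forall y\,\varphi)^\sharp:=\varphi^\sharp\times O_{\|\forall y\,\varphi\|}.$$
This translation is invariant under substitution of base terms.

The term $p^\sharp$ is defined by recursion on a proof $p$, with $\mathsf{crit}$ first $\eta$-expanded so that it is always applied to an argument.

- Assumptions and the rules for $\top,\bot,\land,\lor$ are unchanged.
- Existential introduction and application of $\mathsf{crit}$ are omitted. Existential elimination becomes substitution.
- Universal elimination is first projection. Implication elimination is first projection followed by application.
- An introduction of $\forall$ or $\to$, with conclusion $\chi$, becomes a pair. Its first component is the translated premise or its $\lambda$-abstraction, respectively. Its second component is $c\langle z_1,\dots,z_n\rangle$, where $z_i:\gamma_i$ are the assumptions in scope and $c:\prod_i\gamma_i^\sharp\to O_{\|\chi\|}$ is a fresh *auxiliary variable*.

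**Lemma 4.3 (Realizer terms).** *Given an indiscrete valuation $g$ and objects $X_R$, let $M$ interpret the data atoms by these objects and $O_h$ by $g(h)$. The types of the auxiliary variables then denote terminal objects. In $\operatorname{Gl}(T,g)$, a formula $\varphi$ denotes $([\varphi],M(\varphi^\sharp))$, and a proof $p$ denotes $M(p^\sharp)$.*

*Proof.* The assertion on formulae follows by induction from the operations in Proposition 3.5. In particular, $M(\gamma^\sharp)$ has an arrow to $g\|\gamma\|$. If $\gamma_1,\dots,\gamma_n\vdash\chi$, then $\prod_iM(\gamma_i^\sharp)$ has an arrow to the subterminal object $g\|\chi\|$, so the corresponding exponential is terminal. The assertion on proofs now follows by induction. ∎

### 4.2 From a topos to finite sets

**Theorem 4.4 (Scherer [13]).** *In the simply typed $\lambda$-calculus with atoms and $1,0,\times,+,\to$, the relation of $\beta\eta$-equality is decidable. It coincides with equality under all interpretations of the atoms by finite sets.*

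This theorem does not apply directly to realizer terms. The propositional atoms must remain subterminal, and their truth values must come from a single prime theory. We will restrict to an object of $\mathcal E$ over which they are all decided. Restriction can identify distinct arrows, so we first turn the difference between two terms into a difference between Boolean values. Write $2:=1+1$.

**Lemma 4.5 (Deciding the propositional atoms).** *Let $s,t$ be simply typed terms with the same context and type. Suppose that they differ under an interpretation $M_0$ in a topos $\mathcal E$ which sends propositional atoms to subterminal objects.*

*Then $s,t$ differ under an interpretation $N$ in finite sets for which there is a non-initial $V\in\mathcal E$ with the following property. For every propositional atom $O$ occurring in the two typed terms, either $V\le M_0(O)$ and $N(O)=1$, or $V\times M_0(O)\cong0$ and $N(O)=\varnothing$. Here $V\le M_0(O)$ means that there is an arrow $V\to M_0(O)$.*

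*Proof.* All interpretations in $\mathcal E$ considered below agree with $M_0$ on propositional atoms. An *environment over $V$* assigns to each variable of type $C$ an arrow $V\to M(C)$, for some such interpretation $M$.

**Step 1: marking data.** Given $M$, let $M^+$ interpret each data atom $X$ by $M(X)\times2$. Define a logical relation $\sim$ between $M^+$ and $M$ in the internal language. At data atoms put $(x,b)\sim x$, and at propositional atoms use equality. Extend it to compound types in the usual way. By induction on terms, related environments give related values.

A *lifting* at type $C$ is a map $\ell:M(C)\to M^+(C)$ such that $\ell c\sim c$ for all $c$. By simultaneous induction on $C$, we construct liftings and a map $r_C:M^+(C)\to M(C)$ satisfying
$$c'\sim c\ \Longrightarrow\ r_Cc'=c.$$

At a data atom, $r$ is the projection, and $x\mapsto(x,b)$ is a lifting for each $b\in2$. At propositional atoms, $1$ and $0$, use identities. At products and sums, work componentwise. At $B\to C$, fix a lifting $\ell_B$ and put $r(f'):=r_C\circ f'\circ\ell_B$. Any family $(\ell^b)_{b\in M(B)}$ of liftings at $C$ gives a lifting at $B\to C$ by
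$$\ell(f):=\lambda b'.\ \ell^{\,r_Bb'}\bigl(f(r_Bb')\bigr).$$
Indeed, $b'\sim b$ implies $\ell(f)(b')=\ell^b(fb)\sim fb$.

A *path* in a type is a branch of its syntax tree that ends at a data atom and enters the codomain at each arrow. To follow a path from a value, project at each product, supply an argument at each arrow, and extract the content at each sum. The last operation is defined when the value lies in the selected summand. The freedom in the construction of liftings gives the following, by induction on $C$.

> **(M)** Suppose that each path $\sigma$ in $C$ is assigned a Boolean function $\beta_\sigma$ of its arguments in $M$. There is a lifting $\ell$ such that following $\sigma$ from $\ell c$ with arguments $b_1',\dots,b_k'$, whenever defined, gives a pair with second coordinate $\beta_\sigma(rb_1',\dots,rb_k')$.

At an arrow type, take for $\ell^b$ the lifting belonging to the functions $\beta_\sigma(b,-)$. The construction is internal, so it also applies to Boolean functions given over an object $V$.

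**Step 2: normal forms and guards.** By normalization with permutative conversions [12], followed by $\eta$-expansion, every term is $\beta\eta$-equal to a term $v$ of the grammar
$$n::=x\mid n\,v\mid\pi_jn,$$
$$v::=\mathsf{tt}\mid\langle v,v\rangle\mid\lambda x.v\mid\mathsf{in}_jv\mid n\ \text{(of atomic type)}\mid\mathsf{case}(n,x_1.v,x_2.v)\mid\mathsf{abort}\,n.$$

In a *guarded context*, a variable $x$ may carry one equation $n=\mathsf{in}_jx$, where $n$ uses only earlier variables. (Cf. [1, 7].) An environment is *admissible* if it satisfies these equations. In $\mathsf{case}(n,x_1.v_1,x_2.v_2)$, we regard $x_j$ as guarded by $n=\mathsf{in}_jx_j$. The *size* of a term is its number of symbols, except that a variable guarded by $n$ counts as $\operatorname{size}(n)+1$.

We need two observations.

First, let $n$ have a data atom as its type. Repeatedly unfolding the guard of its head variable presents $n$ as an unguarded variable followed by a path with normal arguments. Each argument has smaller size than $n$. In an admissible environment, the value of $n$ is obtained by following this path.

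Second, let $\rho$ be admissible in $M$, and apply arbitrary liftings to its unguarded variables. The result extends to an admissible environment $\rho^+\sim\rho$ in $M^+$. To see this, proceed from left to right. For a guard $n=\mathsf{in}_jx$, the new value of $n$ is related to $\mathsf{in}_j\rho(x)$. It is therefore $\mathsf{in}_jc$ with $c\sim\rho(x)$, and we put $\rho^+(x):=c$.

**Step 3: a Boolean test.** We prove the following claim.

> Let $v,v'$ be normal terms of type $C$ in a guarded context, and suppose that they differ in some admissible environment. Then there are an interpretation $M'$, an admissible environment $\rho'$ in $M'$ over a non-initial $V'$, and a *test* $\delta:V'\times M'(C)\to2$ that is true on $v\rho'$ and false on $v'\rho'$.

Use induction on $\operatorname{size}(v)+\operatorname{size}(v')$. Let $\rho$ be the given environment, over $V$. The object $V$ is not initial, since two different arrows leave it. Hence neither term has the form $\mathsf{abort}\,n$.

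Suppose $v=\mathsf{case}(n,x_1.v_1,x_2.v_2)$. The value of $n$ decomposes $V$ as $V_1+V_2$, and the two terms differ over some $V_j$. Over $V_j$, extend $\rho$ by the guarded variable $x_j$, and apply the induction hypothesis to $v_j,v'$. The environment obtained satisfies the new guard, so it gives $v$ and $v_j$ the same value. Its restriction to the original context is as required. The argument is symmetric if $v'$ is a case term.

Otherwise both terms are introductions, or both have atomic type. The type $C$ is not $1$, $0$ or a propositional atom, since these are subterminal. Four cases remain.

- *Products.* Two corresponding components differ. Apply the induction hypothesis and compose the test with a projection.
- *Sums.* If the injections differ, test the summand. If they agree, their contents differ. Apply the induction hypothesis and extend the test by a constant on the other summand.
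- *Functions.* The two bodies differ over $V\times M(B)$, where the new unguarded variable $x:B$ is the second projection. The induction hypothesis gives $\rho'$ and $\delta$. Use the test $f\mapsto\delta(f(\rho'x))$.
- *Data atoms.* Unfold both terms as in Step 2. If their unguarded variables or their paths differ, use (M) with constant Boolean functions. Choose true for the variable and path of $v$, and false for all others. In $\rho^+$, the second projection is a test.

  If the variables and paths agree, two corresponding arguments $a_i,a_i'$ differ in $\rho$. The induction hypothesis gives $\rho'$ and a test $\delta$ for these arguments. Lift $\rho'$, using (M) at the common variable and path with $\beta_\sigma(b_1,\dots,b_k):=\delta(b_i)$. The map $r$ sends the new values of $a_i,a_i'$ to their values in $\rho'$. The second projection is therefore again a test.

This proves the claim.

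**Step 4: restriction.** Apply the claim to normal forms of $s,t$, with no guards. Let $V$ be the non-initial object obtained. Consider in turn each of the finitely many relevant propositional atoms $O$, and replace $V$ by $V\times M_0(O)$ if this object is not initial.

At the end, each such atom is terminal or initial in $\mathcal E/V$. The test still separates $s$ and $t$, because true and false differ over a non-initial object. Hence the terms obtained by substituting $1$ or $0$ accordingly for these atoms are not $\beta\eta$-equal. Theorem 4.4 supplies $N$. ∎

### 4.3 Equality of proofs

**Theorem 4.6 (Soundness and completeness).** *Two parallel proofs satisfy $p\equiv q$ if and only if they denote the same function in every finite realizability model.*

*Proof.* Soundness follows from Proposition 3.5.

Suppose $p\not\equiv q$. Apply Theorem 3.10 to the term model, and put $X_R:=E_I(R(x))$, where $x:I$. Then $X_R\times g\|R(x)\|\cong X_R$. The embedding preserves all logical structure, and hence also the inverse $\mathsf{crit}$ of the introduction arrow. It is therefore isomorphic to the interpretation determined by $g$ and the objects $X_R$. By faithfulness and Lemma 4.3, the terms $p^\sharp,q^\sharp$ differ in $\mathcal E$. We regard them as terms in one context containing the auxiliary variables of both.

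Take $V$ and $N$ from Lemma 4.5. Since $V$ is not initial, $\operatorname{Sub}(V)$ has a proper prime filter $\mathfrak p$. Then
$$w:=\{h\in H\mid V\times g(h)\in\mathfrak p\}$$
is an indiscrete theory. For each relevant atom $O_h$, we have $N(O_h)=1$ if $h\in w$, and $N(O_h)=\varnothing$ otherwise. By Lemma 4.3, the proofs $p,q$ differ in the finite realizability model given by $w$ and the sets $N(X_R)$. ∎

The *erasure* $|\varphi|$ of a formula replaces $R(t)$ by $X_R$ and deletes quantifiers. The erasure $|p|$ of a proof replaces $\mathsf{crit}$ by the identity, turns existential elimination into substitution, and deletes the other quantifier steps. Up to the isomorphisms $C\times1\cong C$, erasure is the translation $(-)^\sharp$ with every $O_h$ replaced by $1$.

**Theorem 4.7 (Equality by erasure).** *Let $p,q$ prove a sequent in which $\forall$ does not occur, or in which $\bot$ does not occur. The labels and the intermediate formulae of the proofs are unrestricted. Then*
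$$p\equiv q\quad\Longleftrightarrow\quad|p|=_{\beta\eta}|q|.$$
*Equality of proofs of such sequents is decidable.*

*Proof.* Erasure is the interpretation in the constant $\varepsilon$-hyperdoctrine whose fibre is the free bicartesian closed category. This gives the forward implication.

For the converse, fix a finite realizability model, with theory $w$ and associated interpretation $M$. Choose a set $\mathcal S$ of predicate symbols as follows. If the sequent omits $\bot$, let $\mathcal S$ contain all symbols. Otherwise it omits $\forall$. In that case extend $w$ to a maximal proper filter $w'$ of $H$, and put $\mathcal S:=\{R\mid R(x)\in w'\}$.

Define an interpretation in sets by
$$N(O_h):=1,\qquad N(X_R):=\begin{cases}M(X_R)+1,&R\in\mathcal S,\\ \varnothing,&R\notin\mathcal S.\end{cases}$$
For every subformula $\varphi$ of the sequent,
$$\varphi\in w\ \Longrightarrow\ N(\varphi^\sharp)\ne\varnothing.\tag{$\dagger$}$$
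In the first case, all these sets are nonempty. In the second, $H/w'$ is the two-element algebra. Induction, using $\|\exists y\,\varphi\|=\|\varphi\|$, then shows that $N(\varphi^\sharp)\neq\varnothing$ exactly when $\varphi\in w'$.

We use Friedman's method of partial surjections [8]. Let $\triangleright$ be the logical relation from $N$ to $M$ that is full at each $O_h$. At $X_R$ it is given by $\mathsf{in}_1x\triangleright x$ if $R\in\mathcal S$, and is empty otherwise.

For subformulae $\varphi$ of the sequent, we claim that $\triangleright$ is a partial function from $N(\varphi^\sharp)$ onto $M(\varphi^\sharp)$. If $\varphi\notin w$, the target is empty and there is nothing to prove. For $\varphi\in w$, use induction. Only the case $\varphi=\alpha\to\beta$ needs an argument.

Single-valuedness follows from surjectivity at $\alpha$ and single-valuedness at $\beta$. For surjectivity, let $f:M(\alpha^\sharp)\to M(\beta^\sharp)$. When $b'\triangleright b$, choose $f'(b')\triangleright f(b)$. Outside the domain of $\triangleright$, let $f'$ agree with some function $N(\alpha^\sharp)\to N(\beta^\sharp)$, which exists by $(\dagger)$. Then $f'\triangleright f$. This proves the claim.

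The unique values of the auxiliary variables in $N$ and $M$ are related, because the relation at their codomains is full. Thus every environment in $M$ is related to one in $N$. If $|p|=_{\beta\eta}|q|$, the terms $p^\sharp,q^\sharp$ have the same value in the latter. This value is related to both of their values in $M$, which therefore coincide. Theorem 4.6 gives $p\equiv q$.

Decidability follows from Theorem 4.4. ∎

## 5 Collapse and separation

### 5.1 When proof irrelevance is forced

**Proposition 5.1 (Collapse).** *Let $P$ be a weak $\varepsilon$-hyperdoctrine, $\gamma\in P(I)$, $\psi\in P(I\times A)$, and $a,b:I\to A$. If*
$$\gamma\vdash\psi[a]\qquad\text{and}\qquad\gamma\vdash\neg\psi[b],$$
*then all parallel arrows with domain $\gamma$ are equal. If this hypothesis holds for $I=1$ and $\gamma=\top$, every fibre of $P$ is thin.*

The two-case formula below is modelled on those of Diaconescu [6] and Bell [3]. It is used here without extensionality and without decidability of $\psi$.

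*Proof.* The *tag* of an arrow $\gamma\to K+\neg K$ is its composite with $K+\neg K\to\top+\top$. Any two such arrows have the same tag. Indeed, in the distributive expansion of $(K+\neg K)\times(K+\neg K)$, the mixed summands are initial, and the two tags agree on the other summands. In particular, the tag is true if $\gamma\vdash K$, and false if $\gamma\vdash\neg K$.

Suppress the parameters from $I$. Let $e(x,y)$ be a witness, with respect to $z$, for
$$\theta(x,y,z):=\bigl(\psi(z)\land\psi(x)\bigr)\lor\bigl(\neg\psi(z)\land\psi(y)\bigr),$$
and put $D(x,y):=\psi(e(x,y))$.

From $\gamma$ we obtain $\theta(a,y,a)$ and $\theta(x,a,b)$. Hence we obtain $\theta(a,y,e(a,y))$ and $\theta(x,a,e(x,a))$. It follows that $\gamma$ proves
$$D(a,y)\lor\neg D(a,y),\qquad D(x,a)\lor\neg D(x,a).$$
Substituting $b$ in the two instances of $\theta$ and using $\neg\psi(b)$, we also obtain $D(a,b)$ and $\neg D(b,a)$.

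Let $t_1,t_2:\pi^*\gamma\to\pi^*(\top+\top)$ be the tags of proofs of the two displayed disjunctions. Then $t_1[b]$ is true and $t_2[b]$ is false. Both $t_1[a]$ and $t_2[a]$ are tags of arrows $\gamma\to D(a,a)+\neg D(a,a)$, so they agree. Lemma 3.4 now gives
$$\mathsf{true}=t_1[b]=t_1[a]=t_2[a]=t_2[b]=\mathsf{false}:\gamma\to\top+\top.$$
The two injections $\gamma\to\gamma+\gamma\cong\gamma\times(\top+\top)$ are therefore equal. Composing them with $[p,q]$ shows that any parallel $p,q$ with domain $\gamma$ are equal.

For the last assertion, reindex the hypothesis to an arbitrary fibre. It then holds for every object of that fibre. ∎

Write $\mathsf{true},\mathsf{false}$ also for the two canonical proofs of $\top\lor\top$.

**Theorem 5.2 (The criterion for proof irrelevance).** *For a finite list $\Gamma$ of hypotheses, the following are equivalent.*

1. *All parallel proofs from $\Gamma$ are equal in the weak calculus.*
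2. *All parallel proofs from $\Gamma$ are equal under $\equiv$.*
3. *The equation $\mathsf{true}\equiv\mathsf{false}$ holds under $\Gamma$.*
4. *No indiscrete theory contains all of $\Gamma$.*
5. *$\Gamma\vdash\psi(a)\land\neg\psi(b)$ for some formula $\psi(y)$ and tuples $a,b$ of closed terms.*

*Proof.* Interpreting the inverse constants of the weak calculus by existential introduction gives (1)⇒(2). The implication (2)⇒(3) is immediate.

For (3)⇒(4), let $w$ be an indiscrete theory containing $\Gamma$, and take every $X_R$ to be a singleton. Induction on formulae shows that $[\![\varphi]\!]\ne\varnothing$ exactly when $\varphi\in w$. Thus $[\![\Gamma]\!]$ is nonempty, and the two proofs denote different functions.

Assume (4), and let $x$ list the free variables of $\Gamma$. By the prime filter theorem,
$$\Bigl\|\exists x\bigwedge\Gamma\Bigr\|=\Bigl\|\bigwedge\Gamma\Bigr\|=0.$$
Hence $\Gamma$ is inconsistent with finitely many sentences $\psi_i(a_i)\to\psi_i(b_i)$. Put
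$$\psi(y_1,\dots,y_n):=\bigwedge_i\bigl(\psi_i(a_i)\to\psi_i(y_i)\bigr).$$
Then $\psi(a_1,\dots,a_n)$ is provable and $\Gamma\vdash\neg\psi(b_1,\dots,b_n)$. This is (5).

Finally, (5)⇒(1) is Proposition 5.1 in the term model of the weak calculus. ∎

### 5.2 Universal quantification and falsity

The restriction in Theorem 4.7 cannot be dropped. We show this by constructing indiscrete theories in which a universal statement is refuted although all its closed instances hold.

**Lemma 5.3 (A source of indiscrete theories).** *Let $D$ be a set with an element $o$, and write $\bar o$ for a tuple of copies of $o$. Interpret the signature on $D$ so that $f(\bar o)=o$ for every function symbol, and so that $R(\bar d)$ implies $R(\bar o)$ for every predicate symbol.*

*Place this structure at every world of the frame $(\mathbb N,\le)$, and let every non-identity transition map be constant with value $o$. This Kripke model expands to the $\varepsilon$-language so that its forced sentences form an indiscrete theory.*

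*Proof.* The assumptions say that the transition maps are homomorphisms, so intuitionistic logic is sound for the model. Forcing is the same at every world. It is classical at $\top,\bot,\land,\lor,\exists$, and the remaining clauses are
$$\Vdash(\varphi\to\psi)(\bar d)\iff\text{for }\bar c\in\{\bar d,\bar o\},\ \Vdash\varphi(\bar c)\text{ implies }\Vdash\psi(\bar c),$$
$$\Vdash\forall y\,\varphi(\bar d,y)\iff\text{for }\bar c\in\{\bar d,\bar o\}\text{ and all }d',\ \Vdash\varphi(\bar c,d').$$
By persistence, $\Vdash\varphi(\bar d)$ implies $\Vdash\varphi(\bar o)$.

Interpret $\varepsilon_\varphi$ by recursion on the stage at which it was adjoined. For $\bar d\ne\bar o$, choose a forced witness of $\varphi(\bar d,-)$ if there is one, and an arbitrary value otherwise. Put $\varepsilon_\varphi(\bar o):=\bar o$. By persistence, this is also a witness whenever one exists. The new functions commute with the transition maps, and all critical axioms are forced.

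The forced sentences form a consistent prime theory. Every closed term denotes $\bar o$, so this theory is indiscrete. ∎

For example, let $D$ have two elements and let a unary predicate $B$ hold only of $o$. The resulting theory contains $B(a)$ and $\neg\forall x\,B(x)$, for any closed term $a$. Under these two hypotheses, $\mathsf{true}\not\equiv\mathsf{false}$ by Theorem 5.2. Their erasures are nevertheless equal, because the erased hypotheses $X_B$ and $X_B\to0$ are inconsistent.

**Theorem 5.4 (Undecidability).** *For a finite signature containing a unary and a ternary predicate symbol, equality of proofs is $\Sigma^0_1$-complete. This holds both for $\equiv$ and for the weak calculus, already for the proofs $\mathsf{true}$ and $\mathsf{false}$ under one hypothesis.*

*Proof.* Both relations are recursively enumerable. Unsatisfiability of classical sentences with one binary predicate $Q$ and no equality is $\Sigma^0_1$-complete [4].

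Write such a sentence $\sigma$ using $\bot,\to,\forall$. Let $B$ and $R$ be the unary and ternary symbols, and let $z$ be a fresh variable. Define $\chi\mapsto\chi^z$ by replacing $\bot$ with $B(z)$ and $Q(x,y)$ with $R(z,x,y)\to B(z)$. Put
$$\Gamma_\sigma:=\neg\forall z\,\bigl(\sigma^z\to B(z)\bigr).$$

By induction on $\chi$, intuitionistic logic proves
$$B(z)\to\chi^z\qquad\text{and}\qquad\bigl((\chi^z\to B(z))\to B(z)\bigr)\to\chi^z.$$
The translation therefore sends classical proofs to intuitionistic proofs, as in the usual negative translation. If $\sigma$ is unsatisfiable, then $\sigma^z\to B(z)$ is provable. Thus $\Gamma_\sigma$ is inconsistent, and the two proofs are equal.

Suppose that $\sigma$ has a model $D$. After duplicating an element if necessary, choose distinct $o,c\in D$. Let $B$ hold only of $o$. Let $R$ hold of $(o,o,o)$ and of those $(c,x,y)$ for which $Q(x,y)$ fails. Interpret all other predicates as empty and all function symbols by the constant $o$. Then Lemma 5.3 applies.

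Since $B(o)$ is forced, so is every instance of every $\chi^o$. The conditions at $\bar o$ in the forcing clauses are thus automatic for translated formulae. Induction gives
$$\Vdash\chi^c(\bar d)\quad\Longleftrightarrow\quad D\models\chi(\bar d).$$
Hence $\sigma^c$ is forced while $B(c)$ is not. No world forces $\forall z\,(\sigma^z\to B(z))$, so $\Gamma_\sigma$ belongs to an indiscrete theory. By Theorem 5.2, $\mathsf{true}\not\equiv\mathsf{false}$ under $\Gamma_\sigma$. The two proofs are then distinct in the weak calculus as well. ∎

## 6 Formal scope

**Remark 6.1 (The equations used).** The representation, completeness and erasure theorems use both $(\varepsilon\beta)$ and $(\varepsilon\eta)$. For the weak calculus we have proved the collapse criterion and undecidability. We have not classified its models.

**Remark 6.2 (Invertibility is needed for the collapse).** With $(\varepsilon\beta)$ alone, set-indexed families of sets over any nonempty domain form a model. Choose $e(x)$ so that $\varphi(x,e(x))$ is nonempty whenever possible, and interpret $\mathsf{crit}$ by a retraction of $\coprod_y\varphi(x,y)$ onto this summand. Such a model can distinguish both individuals and proofs. By Proposition 5.1, a non-thin hyperdoctrine in which some predicate holds of one point and is refuted of another cannot have $\Sigma_\pi\varphi\cong\varphi[e]$ for all predicates $\varphi$.

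**Remark 6.3 (Metatheory).** The metatheory is classical set theory with choice. The proofs have not been checked in a proof assistant.
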